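\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Optimal classical shadows of shallow-circuit states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of classical shadows, for arbitrary bounded observables, when the unknown $q$-qubit state is prepared by a constant-depth unitary circuit on a known bounded-degree graph. To predict $2\le m\le 2^q$ observables to accuracy $\eps$ below a small constant,
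\[
\Theta\Bigl(\frac{\sqrt{q\log m}}{\eps}+\frac{\log m}{\eps^2}\Bigr)
\]
copies are necessary and sufficient, with joint measurements allowed. Learning the state takes $\Theta(q/\eps^2)$ copies. This answers the constant-depth case of a question of Chen, Li, and Liu~\cite{CLL}. If every output qubit is depolarized at a known constant rate, the dependence on $q$ becomes subpolynomial. Random single-qubit measurements on $e^{O(\sqrt{\log q})}$ copies then suffice to predict any one bounded observable of the noisy state to constant accuracy, and $e^{\Omega(\sqrt{\log q})}$ copies are necessary already at depth four on a line. Our bounds concern copies only, and the classical computation may be inefficient.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A classical shadow~\cite{HKP} is a record of measurements from which one can predict observables that are named only after the experiment is over. In this paper we ask how many copies such a record requires when the state comes from a shallow circuit and the observables are unrestricted.

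Formally, a protocol has two phases. It first measures $n$ copies of an unknown state $\omega$ on $q$ qubits, of dimension $d=2^q$, and keeps only the classical outcome. It then receives Hermitian matrices $O_1,\dots,O_m$ with $\norm{O_i}\le1$, fixed independently of that outcome. With probability $1-\delta$, it must estimate every $\tr(O_i\omega)$ to within $\eps$. If the observables are known before the measurement, the task is shadow tomography~\cite{Aar}, which can be solved with $O(\log m\cdot\log(m/\delta)/\eps^2)$ copies~\cite{JHL,GPSTW}.

Not knowing the observables is costly for general states. Chen, Li, and Liu~\cite{CLL} showed that the cost disappears at high precision: the classical rate $O(\log m/\eps^2)$ is attainable once $\eps\le d^{-12}$. The correct threshold for one observable turned out to be $\eps\approx1/d$, and the rate is
\[
\Theta\Bigl(\frac{d^{2/3}}{\eps^{4/3}}+\frac1{\eps^2}\Bigr)\ \text{ for mixed states},\qquad
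\Theta\Bigl(\frac{\sqrt d}{\eps}+\frac1{\eps^2}\Bigr)\ \text{ for pure states}
\]
\cite{GPS,PSW,PSTW,Sve}. Both are exponential in the number of qubits. For this reason, classical shadows of large systems are mostly used for local or low-rank observables.

One can restrict the state instead. The paper~\cite{CLL} closes by asking what happens if the state has low rank or is prepared by a shallow circuit. The low-rank case is now nearly settled~\cite{PSW,Sve}. For shallow circuits, one can learn the whole state from $\widetilde O(q/\eps^2)$ copies~\cite{ZLK}, or predict quasi-local observables from polylogarithmically many~\cite{RF}. To our knowledge, no bound sublinear in $q$ was known for arbitrary observables.

We answer the question for constant-depth circuits on a known bounded-degree graph (Theorems~\ref{thm:main} and~\ref{thm:noisy}). Three features of the answer stand out.
\begin{itemize}[leftmargin=*]
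\item {\bf Prediction is quadratically cheaper than learning.} At constant accuracy, $\Theta(\sqrt q)$ copies are necessary and sufficient to predict an observable. It may be the fidelity with a state named later, or the acceptance probability of an arbitrarily long quantum computation.
\item {\bf High precision starts exponentially earlier.} For $m\le2^q$, the classical rate $\log m/\eps^2$ is attainable exactly when $\eps=O(\sqrt{\log m/q})$. Thus $\eps\le1/\sqrt{\log d}$ is already enough.
\item {\bf Noise helps, to a limit.} Depolarizing the output at any known constant rate replaces $\sqrt q$ by $e^{O(\sqrt{\log q})}$. In general this cannot be improved to a power of $\log q$.
\end{itemize}

\section{Our contributions}

Let $G$ be a graph on the $q$ qubits, with maximum degree at most $\Delta$. A \emph{depth-$t$ circuit} is a product of $t$ layers. Each layer consists of unitary gates with disjoint supports, each acting on one qubit or one edge of $G$. The protocol knows $G$ and $t$, but neither the gates nor their positions. Implicit constants may depend on $\Delta$ and $t$.

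\begin{theorem}\label{thm:main}
Fix $\Delta$ and $t\ge1$. Let $\eps$ be below a sufficiently small constant, let $\delta\le1/3$, and put $\ell=\min\{\log m,q\}+\log(1/\delta)$. The optimal number of copies for classical shadows of the states $U\ket{0^q}$, where $U$ is an unknown depth-$t$ circuit on $G$, is
\[
\Theta\Bigl(\frac{\sqrt{q\ell}}{\eps}+\frac{\ell}{\eps^2}\Bigr).
\]
The lower bound holds for product states and against arbitrary joint measurements.
\end{theorem}

A few comments are in order. First, there is no logarithmic gap in any of $q,\eps,m,\delta$. The rate is that of an arbitrary pure state of \emph{dimension} $q$ (see~\cite{Sve}), although our states have dimension $2^q$. For $m\ge2^q$ and constant $\delta$ it becomes $\Theta(q/\eps^2)$, and our proof shows that this is also the cost of learning the state in trace distance.

Second, the protocol has two rounds. The first measures regions of constant size, jointly across copies. The second applies a depth-$t$ circuit to each copy separately and measures regions of constant size. The record consists of $O(q)$ numbers. We make no claim about running time.

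Third, it matters that no qubits are discarded. If the circuit may trace out ancillas, then $\Omega(q)$ copies are needed (Claim~\ref{claim:ancilla}).

\vspace{0.5em}\noindent\textbf{Noisy outputs.} Let $\cN$ apply the channel $X\mapsto(1-\nu)X+\nu\tr(X)I/2$ to every qubit. Now the protocol receives copies of a noisy state and must predict observables of that same state.

\begin{theorem}\label{thm:noisy}
Fix $\Delta$, $t$ and a known $\nu\in(0,1)$, on which the implicit constants may depend. Let $q\ge2$, and let $\omega=\cN(U\kb{0^q}{0^q}U^\dagger)$ for an unknown depth-$t$ circuit $U$ on $G$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $\eps,\delta\le1/2$, classical shadows of $\omega$ can be obtained from
\[
e^{O(\sqrt{\log q})}\cdot\frac{\log(1/\eps)\log(m/\delta)}{\eps^2}
\]
copies, by measuring every qubit in an independent random Pauli basis.
\item If $G$ is a path, $t\ge4$ and $q$ is large enough, then $e^{\Omega(\sqrt{\log q})}$ copies are necessary. This holds for $m=1$, $\eps=1/2$, $\delta=1/3$ and arbitrary joint measurements.
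\end{enumerate}
\end{theorem}

The measurements in (i) are the standard ones of~\cite{HKP}. Only the post-processing is new.

\vspace{0.5em}\noindent\textbf{Other related work.} Shallow-circuit states are robustly determined by their local marginals~\cite{YW}, and on lattices they can be learned efficiently from polynomially many copies~\cite{HLB,LL}. These results approximate the state itself, and so cannot go below $q$ copies. Work on ``shallow shadows'', such as~\cite{BHH}, addresses a different problem, in which the \emph{measurement} circuit is shallow.

\section{Technical overview}

\noindent\textbf{Overview of~\cite{CLL}.} That work first learns a rough estimate of the state and recenters around it. It then estimates the remaining perturbation almost without bias, so that the noise averages out against any fixed observable. Its analysis linearizes in the perturbation, which is why the rough estimate has to be very accurate.

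We also recenter first and then estimate almost without bias. With $n\ll q$ copies, however, no globally accurate estimate exists. We can only find a circuit $V$ such that a typical qubit of $\phi=V^\dagger U\ket{0^q}$ is excited with probability about $1/n$. There are then about $q/n$ excitations, so $\phi$ can be almost orthogonal to $\ket{0^q}$. All orders of the perturbation matter.

\vspace{0.5em}\noindent\textbf{A product formula.} Distant regions of $\phi$ are exactly independent. This gives an identity
\[
\kb\phi\phi=\prod_\gamma\bigl(\id+\cA_\gamma[w_\gamma]\bigr)\kb{0^q}{0^q},
\]
where $\gamma$ ranges over connected sets and the maps $\cA_\gamma[w_\gamma]$ commute (Lemma~\ref{lem:product}). It is an operator form of the hard-core polymer expansion of statistical mechanics. What makes it useful here is that each factor is \emph{affine} in the marginal on $\gamma$. Substituting independent unbiased estimates of the marginals therefore gives an unbiased estimate of the whole state. Sets larger than a constant can be dropped at negligible cost.

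\vspace{0.5em}\noindent\textbf{Why a square root.} For intuition, take a product state. The estimate $\wh\rho$ has noise of size $1/n$ in each of the $q^2$ entries that move an excitation from one qubit to another, so it is far from the truth in trace norm. But each row of a bounded observable $O$ has Euclidean norm at most one. These entries therefore contribute variance only $q/n^2$ to $\tr(O\wh\rho)$.

To handle all orders and all moments, we dominate $\wh\rho$ in the convex order by a rank-one matrix $\kb uv$ with $u,v$ \emph{independent}. The even moments of $\braket{v|O|u}$ are then bounded by moments of overlaps, in which $O$ no longer appears. Each overlap is a scalar partition function. We control it by an induction in the style of Dobrushin~\cite{Dob}, followed by a martingale argument. A related zero-freeness statement for shallow circuits appears in~\cite{BGM}. The outcome is only a constant bound on the moments, but it survives when the estimation errors are magnified by a large complex factor. Cauchy's estimate turns this into the sharp rate.

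\vspace{0.5em}\noindent\textbf{The effect of noise.} Depolarizing noise lies in the interior of the cone of completely positive maps. It can absorb small local estimation errors, however many there are, so the noisy version of our estimate is a true density matrix (Lemma~\ref{lem:cp}). Its predictions are then bounded, and we can average them. Estimating marginals on sets of size $s$ costs $n=e^{O(s)}$ copies, while ignoring larger sets causes bias $qn^{-\Omega(s)}$. Balancing gives $s\approx\sqrt{\log q}$.

\vspace{0.5em}\noindent\textbf{Lower bounds.} The noiseless bound follows the Fourier analysis of Boolean hidden matching~\cite{GKK}, which was brought to classical shadows in~\cite{GPS}. As in~\cite{Sve}, we hide one informative observable among $m$. For the noisy bound, we build a chain of $k$ weakly excited sites that carries a hidden parity. To leading order the parity appears only in a coherence across the entire chain. That coherence can sit in $2^k$ different places, and under noise no measurement on $e^{o(k)}$ copies can probe them all well.

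\section{Outlook}

We have found the optimal rate for classical shadows of constant-depth states on a known graph, and the order of its logarithm under output noise. Our constants grow at least exponentially with the size of a light cone. It is open how the rate changes with the depth, and what it is when the graph is unknown.

The product formula uses exact independence of distant regions. Extending the square-root rate to gapped ground states would need a substitute for it. We also do not know the rate when noise acts between the layers, or whether single-copy measurements attain Theorem~\ref{thm:main} with no logarithmic loss.

\newpage
\appendix

\section{Basic Facts}

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\Delta$ and $t$, and also on $\nu$ in the noisy case. Logarithms are natural. We write $\psi=U\ket{0^q}$, and $\psi_S$ for its reduced density matrix on a set $S$. The ball of radius $t$ around qubit $j$ in $G$ is $B_j$.

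\begin{definition}
Two distinct qubits are \emph{adjacent} if their distance in $G$ is at most $4t$. Connectedness of sets of qubits refers to this relation, and a \emph{polymer} is a nonempty connected set. Let $N(S)$ consist of $S$ and all qubits adjacent to it, and let $D$ be a constant with $|N(\{j\})|\le D$ for all $j$. Sets $S,T$ are \emph{separated} if $N(S)\cap T=\emptyset$.
\end{definition}

\begin{fact}\label{fact:cone}
For a state prepared in depth $t'$, the marginal on a union of sets at pairwise distance more than $2t'$ is the tensor product of their marginals.
\end{fact}

\noindent This holds because the backward light cones are disjoint. We also use the following standard count.

\begin{fact}\label{fact:count}
In a graph of maximum degree at most $D$, each vertex lies in at most $(eD)^k$ connected sets of size $k$.
\end{fact}

Define $h(u)=u^2$ for $0\le u\le1$ and $h(u)=2u-1$ for $u\ge1$. This function is convex and increasing. It satisfies $h(u)\le\min\{u^2,2u\}$ and $h(Au)\le A^2h(u)$ for $A\ge1$, and hence $h(u+v)\le2h(u)+2h(v)$. We call a random variable $W\ge0$ \emph{subexponential} if $\Pr[W>C(1+u)]\le e^{-u}$ for all $u\ge0$.

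\begin{claim}\label{claim:huber}
If $W$ is subexponential and $A>0$ is a constant, then $\E e^{Ah(\lambda W)}\le e^{C\lambda^2}$ for all $0\le\lambda\le c$.
\end{claim}
\begin{proof}
Since $e^y\le1+ye^y$, the expectation is at most $1+A\lambda^2\E[W^2e^{2A\lambda W}]$.
\end{proof}

The Bures distance is given by $d_B(\sigma,\sigma')^2=2-2\norm{\sqrt\sigma\sqrt{\sigma'}}_1$. It is a metric, and it does not increase under measurement.

\begin{theorem}[{\cite[Theorem 1.1 and Proposition 1.4]{PSTW}}]\label{thm:tomo}
For all $n,k$, there is a measurement on $n$ copies of a $k$-dimensional state $\sigma$ whose output state $\wh\sigma$ has the following property. For every $u\ge1$, with probability at least $1-e^{-u}$ we have $d_B(\wh\sigma,\sigma)^2\le C(k^2+u)/n$, where $C$ is universal.
\end{theorem}

In the lower bounds we write outcomes as if they were discrete. The next fact follows by bounding relative entropy by $\chi^2$-divergence.

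\begin{fact}\label{fact:info}
If $x$ is a uniform sign and $Y$ has law $P_\pm$ given $x=\pm1$, then
\[
I(x;Y)\le\sum_y\frac{(P_+(y)-P_-(y))^2}{2(P_+(y)+P_-(y))}\le\sum_y\bigl(\sqrt{P_+(y)}-\sqrt{P_-(y)}\bigr)^2 .
\]
\end{fact}

\section{A Product Formula}\label{sec:product}

Fix a depth-$t$ circuit $V$, and put $\phi=V^\dagger\psi$ and $\rho=\kb\phi\phi$. We abbreviate $\langle X\rangle=\braket{\phi|X|\phi}$. By Fact~\ref{fact:cone}, $\rho$ factorizes over pairwise separated sets. Let $P_j=\kb11$ on qubit $j$, and set
\[
p_j=\langle P_j\rangle,\qquad \pi_\gamma=\sum_{j\in N(\gamma)}p_j .
\]
Let $\cR_j(X)=\kb00_j\otimes\tr_jX$ be the reset channel, and let $\cQ_j=\id-\cR_j$. For a set $S$, we write $\cR_S$ and $\cQ_S$ for the products over $j\in S$.

\begin{definition}
A matrix $w$ on a polymer $\gamma$ is \emph{fully traceless} if $\tr_jw=0$ for every $j\in\gamma$. For such $w$, define
\[
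\cA_\gamma[w](X)=w\otimes\kb00_{N(\gamma)\setminus\gamma}\otimes\tr_{N(\gamma)}X .
\]
The \emph{weight} of $\gamma$ is the fully traceless matrix $w_\gamma=\cQ_\gamma(\rho_\gamma)$.
\end{definition}

\noindent The map $\cA_\gamma[w]$ is linear in $w$ and has diamond norm at most $\norm w_1$.

\begin{lemma}\label{lem:product}
All the maps $\cA_\gamma[w]$ commute. For any fully traceless matrices $\wh w_\gamma=w_\gamma+\xi_\gamma$,
\begin{equation}\label{eq:product}
\wh\rho:=\prod_\gamma\bigl(\id+\cA_\gamma[\wh w_\gamma]\bigr)\kb{0^q}{0^q}=\prod_\gamma\bigl(\id+\cA_\gamma[\xi_\gamma]\bigr)\rho .
\end{equation}
\end{lemma}
\begin{proof}
If $\gamma,\gamma'$ are not separated, then $\cA_\gamma[w]\cA_{\gamma'}[w']=0$, because the outer map traces out a qubit of $w'$. If they are separated, both orders send $X$ to $w\otimes w'\otimes\kb00\otimes\tr_{N(\gamma\cup\gamma')}X$. So the maps commute. Taking $\gamma=\gamma'$ gives
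\[
\id+\cA_\gamma[\wh w_\gamma]=(\id+\cA_\gamma[\xi_\gamma])(\id+\cA_\gamma[w_\gamma]),
\]
so it suffices to treat the case where all $\xi_\gamma$ vanish. We have
\[
\rho=\prod_j(\cR_j+\cQ_j)\rho=\sum_{S\subseteq[q]}\cQ_S(\rho_S)\otimes\kb00_{[q]\setminus S}.
\]
Here $\cQ_S(\rho_S)$ is the tensor product of the weights of the connected components of $S$. The sum therefore runs over all families of pairwise separated polymers, and it equals the expansion of the first product in~\eqref{eq:product}.
\end{proof}

\begin{claim}\label{claim:tail}
We have $\norm{\cQ_j\rho}_1\le3\sqrt{p_j}$ and $\norm{w_\gamma}_1\le\max_{j\in\gamma}(3p_j^{1/(2D)})^{|\gamma|}$. If $3eDp_j^{1/(2D)}\le1/2$ for all $j$, then for every integer $s\ge1$,
\[
\sum_{|\gamma|>s}\norm{w_\gamma}_1\le\sum_j\bigl(3eDp_j^{1/(2D)}\bigr)^s .
\]
\end{claim}
\begin{proof}
Write $\cQ_j(X)=P_jX+(I-P_j)XP_j-\kb01_jX\kb10_j$. In each term, $X$ is multiplied by $P_j$ on at least one side. Let $J$ be a set of pairwise nonadjacent qubits. Then $\cQ_J\rho$ is a sum of $3^{|J|}$ rank-one terms. For some $J'\subseteq J$, each has trace norm at most
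\[
\Bigl\|\prod_{j\in J'}P_j\phi\Bigr\|\cdot\Bigl\|\prod_{j\in J\setminus J'}P_j\phi\Bigr\|=\prod_{j\in J}\sqrt{p_j}.
\]
This gives the first bound. For the second, choose $J\subseteq\gamma$ greedily with $|J|\ge|\gamma|/D$. Each remaining $\cQ_j$ at most doubles the trace norm, and the partial trace does not increase it. For the last bound, charge each polymer to its qubit with the largest $p_j$, and sum the geometric series from Fact~\ref{fact:count}.
\end{proof}

\section{A Moment Bound}

We keep the notation of Appendix~\ref{sec:product}. Call a polymer \emph{small} if it has at most $4D$ qubits. Each qubit lies in $N(\gamma)$ for at most $C$ small polymers $\gamma$. Throughout, $L\ge1$ is an integer. We begin with a scalar estimate.

\begin{lemma}\label{lem:overlap}
There is a constant $\kappa\in(0,1)$ for which the following holds. Let $X_1,\dots,X_M$ be independent random operators of mean zero. Suppose $X_a$ is supported on $N(\gamma_a)$ for a small polymer $\gamma_a$, and no polymer is used more than twice. Suppose also that, for deterministic $\sigma_a$, we always have
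\begin{equation}\label{eq:light}
\norm{X_a}\le\kappa,\qquad\norm{X_a\phi},\ \norm{X_a^\dagger\phi}\le\sigma_a,\qquad|\langle X_a\rangle|\le\sigma_a^2 .
\end{equation}
Then $\E|\langle(I+X_1)\cdots(I+X_M)\rangle|^{2L}\le\exp\bigl(C\sum_ah(L\sigma_a^2)\bigr)$.
\end{lemma}
\begin{proof}
Join indices $a\ne b$ if $N(\gamma_a)$ and $N(\gamma_b)$ are not separated. All degrees in this graph are less than a constant $D_1$. Take $\kappa=1/(4eD_12^{D_1})$. For $S,T\subseteq[M]$, put $Z_S=\langle\prod_{a\in S}(I+X_a)\rangle$ and $X_T=\prod_{a\in T}X_a$, with products in increasing order. The number $\langle X_T\rangle$ factorizes over the components of $T$. So for $a\in S$,
\[
Z_S=Z_{S\setminus a}+\sum_{T}\langle X_T\rangle Z_{S\setminus T^+},
\]
where $T\subseteq S$ runs over connected sets containing $a$, and $T^+$ is $T$ together with its neighbors.

We show by induction on $|S|$ that $Z_S\ne0$ and $|Z_S/Z_{S\setminus a}-1|\le1/2$. The inductive hypothesis gives $|Z_{S\setminus T^+}/Z_{S\setminus a}|\le2^{D_1|T|}$. With Fact~\ref{fact:count} and $|\langle X_T\rangle|\le\kappa^{|T|}$, we get
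\begin{equation}\label{eq:ratio}
|Z_S/Z_{S\setminus a}-1|\le\sum_T2^{D_1|T|}|\langle X_T\rangle|\le\sum_{k\ge1}4^{-k}<\tfrac12 ,
\end{equation}
which completes the induction.

We now sharpen~\eqref{eq:ratio}. We have $|\langle X_T\rangle|\le\kappa^{|T|-2}\sum_{b\in T}\sigma_b^2$. For $|T|=1$ this follows from the last condition in~\eqref{eq:light}. For larger $T$, apply the middle condition to the first and last factors. Hence
\[
|Z_S/Z_{S\setminus a}-1|\le c_a:=\kappa^{-2}\sum_bK_{ab}\sigma_b^2,\qquad
K_{ab}=\sum_{\substack{T\ni a,b\\ T\text{ connected}}}(2^{D_1}\kappa)^{|T|}.
\]
The matrix $K$ is symmetric, with row sums at most $\sum_kk4^{-k}\le1$. By convexity, $\sum_ah(Lc_a)\le C\sum_bh(L\sigma_b^2)$.

Finally, write $Z_{[a]}=Z_{[a-1]}(1+H_a)$. Given $X_1,\dots,X_{a-1}$, the variable $H_a$ is linear in $X_a$, so it has mean zero. Also $|H_a|\le c_a$. We have $|1+H_a|^{2L}\le e^{2Lc_a}$, and also $|1+H_a|^{2L}\le\exp(2L\operatorname{Re}H_a+Lc_a^2)$. By Hoeffding's lemma, the conditional mean of the latter is at most $e^{3L^2c_a^2}$. The smaller of the two bounds is at most $e^{3h(Lc_a)}$. Multiplying over $a$ proves the lemma.
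\end{proof}

The next lemma extends this to an arbitrary observable. On a polymer, $\ket{\mathbf0}$ and $\ket{\mathbf1}$ denote the all-zero and all-one strings.

\begin{lemma}\label{lem:moment}
For each small polymer, let $v_\gamma=a_\gamma\kb{\mathbf1}{\mathbf0}+b_\gamma\kb{\mathbf0}{\mathbf1}+v''_\gamma$ be a fully traceless matrix, and suppose that $|a_\gamma|^2,|b_\gamma|^2,\norm{v''_\gamma},\pi_\gamma\le\sigma_\gamma^2$. Let $r_\gamma$ be independent uniform signs. Then for every matrix $O$,
\[
\E\Bigl|\tr\Bigl(O\prod_{\gamma\ \mathrm{small}}(\id+r_\gamma\cA_\gamma[v_\gamma])\rho\Bigr)\Bigr|^{2L}\le\norm O^{2L}\exp\Bigl(C\sum_\gamma h(L\sigma_\gamma^2)\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Expanding one factor.} Fix $\gamma$, write $\sigma=\sigma_\gamma$, and let $E_{xy}=\kb xy$ for strings $x,y$ on $N(\gamma)$. The map $X\mapsto E_{xy}\otimes\tr_{N(\gamma)}X$ equals $\sum_uE_{xu}XE_{yu}^\dagger$. Put $\Pi=I-E_{00}$, so that $\langle\Pi\rangle\le\pi_\gamma\le\sigma^2$. We distinguish two kinds of operators.
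\begin{itemize}[leftmargin=*]
\item The \emph{inner} operators are $\Pi$ and the $E_{xy}$ with $x,y\ne0$. They satisfy $E=\Pi E\Pi$, so $\norm{E\phi},\norm{E^\dagger\phi}\le\sigma$ and $|\langle E\rangle|\le\sigma^2$.
\item The \emph{ladder} operators are $E_{x0}$ and $E_{0x}$ with $x\ne0$. They satisfy $|\langle E\rangle|\le\sigma$.
\end{itemize}
Substitute $E_{00}=I-\Pi$. Then $\cA_\gamma[v_\gamma]$ becomes a sum of a constant number $K$ of terms $X\mapsto\alpha EXE'^\dagger$, where each of $E,E'$ is inner, ladder or the identity. We pad with zero terms so that $K$ does not depend on $\gamma$. The terms coming from $v''_\gamma$ have $|\alpha|\le\sigma^2$. All others have $|\alpha|\le\sigma$, and exactly one of $E,E'$ is a ladder operator. Set $\kappa_1=\kappa/K^2$.

\emph{Large factors.} Condition on the signs of the polymers with $\sigma_\gamma>\kappa_1^2$. Since the maps commute, we may apply these factors last and absorb them into $O$. Each multiplies $\norm O^{2L}$ by at most
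\[
(1+\norm{v_\gamma}_1)^{2L}\le e^{CL\sigma_\gamma^2}\le e^{Ch(L\sigma_\gamma^2)},
\]
where both steps use that $\sigma_\gamma$ is bounded below. So we may assume that $\sigma_\gamma\le\kappa_1^2$ for all remaining factors.

\emph{Decoupling left from right.} Call $F$ \emph{light} if $\norm F\le\kappa_1$, both $\norm{F\phi}$ and $\norm{F^\dagger\phi}$ are at most $\sigma/\kappa_1$, and $|\langle F\rangle|\le\sigma^2/\kappa_1$. The operator $\beta E$ is light if $E$ is inner and $|\beta|\le\kappa_1$, or $E$ is ladder and $|\beta|\le\sigma/\kappa_1$, or $E=I$ and $|\beta|\le\sigma^2$. So the $k$th term can be written as
\[
F_kX,\qquad XF_k'^\dagger,\qquad\text{or}\qquad F_kXF_k'^\dagger
\]
with light $F_k,F'_k$. Indeed, if one of $E,E'$ is the identity, put $\alpha$ on the other. If neither is and $|\alpha|\le\sigma^2$, split $\alpha$ evenly. Otherwise one is inner and one is ladder, and we give them coefficients of modulus $\kappa_1$ and $|\alpha|/\kappa_1$.

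Let $\eta_k,\eta'_k$ be independent uniform signs. In the three cases above, let $\chi_k$ be $\eta_k$, $\eta'_k$ and $\eta_k\eta'_k$, and let $m_k$ be $K$, $K$ and $\sqrt K$. Put
\[
X_\gamma=\sum_km_k\eta_kF_k,\qquad Y_\gamma=\sum_km_k\eta'_kF'_k,
\]
where absent operators count as zero. These are independent, have mean zero, and satisfy~\eqref{eq:light} with $C\sigma$ in place of $\sigma_a$. Realize $r_\gamma$ as $\chi_k$ for an independent uniform $k\in[K]$. Given $r_\gamma$, each $\chi_k$ has mean $r_\gamma/K$, and every other nonconstant monomial in the signs has mean zero. Therefore, for every matrix $X$,
\[
\E\bigl[(I+X_\gamma)X(I+Y_\gamma)^\dagger\bigm|r_\gamma\bigr]=X+r_\gamma\cA_\gamma[v_\gamma](X).
\]

\emph{Removing the observable.} Do this independently for all $\gamma$. Let $u=\prod_\gamma(I+X_\gamma)\phi$ and $v=\prod_\gamma(I+Y_\gamma)\phi$, with the factors in the same fixed order. These vectors are independent, and the matrix in the lemma is the conditional mean of $\kb uv$ given all the $r_\gamma$. Let $A=\E\kb uu^{\otimes L}$ and $B=\E\kb vv^{\otimes L}$. By Jensen's inequality, the moment we want is at most
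\[
\E|\braket{v|O|u}|^{2L}=\tr\bigl(B\,O^{\otimes L}A\,(O^\dagger)^{\otimes L}\bigr)\le\norm O^{2L}\norm A_F\norm B_F .
\]
Now $\norm A_F^2=\E|\braket{u'|u}|^{2L}$ for an independent copy $u'$ of $u$. Lemma~\ref{lem:overlap} bounds this, since~\eqref{eq:light} is invariant under adjoints. The same applies to $B$.
\end{proof}

\section{Noiseless Case}

Given integers $n,L\ge1$, put
\[
\lambda=c_0\sqrt{\frac L{q+L}},\qquad\tau=\frac{\sqrt{L(q+L)}}n ,
\]
so that $\lambda^2q\le L$ and $\lambda n=c_0L/\tau$. The constant $c_0\le1$ is chosen small enough for the two uses of Claim~\ref{claim:huber} below. The constants in the hypotheses of those uses do not depend on $c_0$.

\begin{algorithm}[h!]
\caption{Shadows for shallow-circuit states}\label{alg:main}
\textbf{Input:} $Cn$ copies of $\psi$, and the integer $L$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Partition the qubits into at most $D$ classes of pairwise nonadjacent qubits. For each class, take $n$ new copies and apply Theorem~\ref{thm:tomo} on $B_j$ for every $j$ in the class. Call the outputs $\wh\psi_j$.
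\item Choose a depth-$t$ circuit $V$ whose output $\psi'$ minimizes $\sum_jh\bigl(\lambda n\,d_B(\wh\psi_j,\psi'_{B_j})^2\bigr)$. Apply $V^\dagger$ to all remaining copies.
\item Partition the small polymers into at most $C$ classes of pairwise separated polymers. Estimate each entry $\braket{x|\rho_\gamma|y}$, $x\le y$, by measuring the real and imaginary parts of $\kb yx$ on $n$ copies each and averaging. Each copy serves one class and one measurement per polymer. Call the resulting Hermitian matrix $\widetilde\rho_\gamma$.
\item Set $\wh w_\gamma=\cQ_\gamma(\widetilde\rho_\gamma)$ for small $\gamma$, and $\wh w_\gamma=0$ otherwise. Define $\wh\rho$ by~\eqref{eq:product}.
\end{enumerate}
\textbf{Prediction for $O$:} $\tr(V^\dagger OV\wh\rho)$.
\end{algorithm}

\begin{lemma}\label{lem:first}
With probability at least $1-e^{-L}$, the circuit $V$ satisfies
\begin{equation}\label{eq:good}
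\sum_jh(\lambda np_j)\le CL,\qquad\sum_jp_j\le\frac{C(q+L)}n,\qquad\sum_jp_j^2\le C\tau^2 .
\end{equation}
\end{lemma}
\begin{proof}
Balls in one class are more than $2t$ apart. By Fact~\ref{fact:cone} and Theorem~\ref{thm:tomo}, the variables $n\,d_B(\wh\psi_j,\psi_{B_j})^2$ are independent and subexponential. Apply Claim~\ref{claim:huber} and Markov's inequality. With probability $1-e^{-L}$, the objective in Step 2 is at most $C\lambda^2q+L\le CL$ at $U$, and hence also at $V$.

The projector $VP_jV^\dagger$ is supported on $B_j$. Its expectation is $0$ in $\psi'$ and $p_j$ in $\psi$. So $d_B(\psi_{B_j},\psi'_{B_j})^2\ge2-2\sqrt{1-p_j}\ge p_j$, and the triangle inequality gives the first bound. The other two follow by summing $u\le\lambda+h(u)/\lambda$ and $u^2\le h(u)+h(u)^2$ over $u=\lambda np_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose $\tau\le c$. For every Hermitian $O$ with $\norm O\le1$, the prediction of Algorithm~\ref{alg:main} has error at most $C(\sqrt{L/n}+\tau)$ with probability at least $1-4e^{-L}$.
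\end{theorem}
\begin{proof}
Condition on a circuit $V$ satisfying~\eqref{eq:good}. In particular, $p_j\le C\tau$ for all $j$.

\emph{Large polymers.} Let $\mathcal T=\prod_{|\gamma|>4D}(\id-\cA_\gamma[w_\gamma])$. By Claim~\ref{claim:tail}, the trace norms of these weights sum to at most $C\sum_jp_j^2$. So $\norm{\mathcal T-\id}_\diamond\le C\tau^2$. The Hermitian matrix $\widetilde O=\mathcal T^\dagger(V^\dagger OV)$ is then within $C\tau^2$ of $V^\dagger OV$, and has norm at most $2$.

\emph{Small polymers.} By Fact~\ref{fact:cone}, the errors $\widetilde\rho_\gamma-\rho_\gamma$ are independent, and they have mean zero. The map $\cQ_\gamma$ annihilates $\kb x{\mathbf0}$ unless $x=\mathbf1$, in which case it fixes it. So $\xi_\gamma=\xi'_\gamma+\xi''_\gamma$, where
\[
\xi'_\gamma=\zeta_\gamma\kb{\mathbf1}{\mathbf0}+\overline{\zeta_\gamma}\kb{\mathbf0}{\mathbf1}
\]
and $\xi''_\gamma$ is the image of the errors in the entries with $x,y\ne\mathbf0$. The measurements for those entries are bounded by $1$ and are nonzero with probability at most $\pi_\gamma$. By Bernstein's inequality, each of their averages has error at most $C(\sqrt{\pi_\gamma u/n}+u/n)\le C(\pi_\gamma+u/n)$ with probability $1-2e^{-u}$. Using Hoeffding's inequality for $\zeta_\gamma$, we conclude that
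\begin{equation}\label{eq:errors}
|\zeta_\gamma|^2+\norm{\xi''_\gamma}\le C\pi_\gamma+W_\gamma/n
\end{equation}
for independent subexponential variables $W_\gamma$. Consider the random polynomial
\[
f(z)=\tr\Bigl(\widetilde O\prod_{\gamma\ \mathrm{small}}\bigl(\id+\cA_\gamma[z\xi'_\gamma+z^2\xi''_\gamma]\bigr)\rho\Bigr)=\sum_kf_kz^k .
\]
By Lemma~\ref{lem:product}, the prediction is $f(1)$. Also $|f_0-\braket{\psi|O|\psi}|\le C\tau^2$.

\emph{Terms of degree at least two.} Let $R^2=\lambda n/L=c_0/\tau$, so that $R\ge2$, and fix $z$ with $|z|=R$. For a convex function $\Phi$, a mean-zero variable $\xi$ and an independent sign $r$, symmetrization gives $\E\Phi(\xi)\le\E\Phi(2r\xi)$. Since $f(z)$ is affine in each pair $(\xi'_\gamma,\xi''_\gamma)$, we may apply this to $|f(z)|^{2L}$ one polymer at a time. We then condition on the errors and apply Lemma~\ref{lem:moment}. By~\eqref{eq:errors} we can take $\sigma_\gamma^2=CR^2(\pi_\gamma+W_\gamma/n)$, so that $L\sigma_\gamma^2=C\lambda(n\pi_\gamma+W_\gamma)$. This gives
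\[
\E|f(z)|^{2L}\le4^L\exp\Bigl(C\sum_jh(\lambda np_j)\Bigr)\prod_\gamma\E e^{Ch(\lambda W_\gamma)}\le e^{CL},
\]
by~\eqref{eq:good}, Claim~\ref{claim:huber} and $\lambda^2q\le L$. Cauchy's formula and Minkowski's inequality now give $(\E|f_k|^{2L})^{1/(2L)}\le CR^{-k}$. Sum over $k\ge2$ and apply Markov's inequality. With probability $1-e^{-2L}$, we get $|f(1)-f_0-f_1|\le CR^{-2}\le C\tau$.

\emph{The linear term.} Let $E_\gamma=\kb{\mathbf1}{\mathbf0}_\gamma\otimes\kb00_{N(\gamma)\setminus\gamma}$. Then $f_1=2\operatorname{Re}\sum_\gamma\zeta_\gamma g_\gamma$, where $g_\gamma=\tr(\widetilde OE_\gamma\cR_{N(\gamma)}(\rho))$. Claim~\ref{claim:tail} gives $\norm{\cR_{N(\gamma)}\rho-\rho}_1\le C\sqrt{\pi_\gamma}$, and $|\langle E_\gamma\rangle|\le\sqrt{\pi_\gamma}$. Hence
\[
|g_\gamma|\le|\braket{\phi|\widetilde O|y_\gamma}|+C\sqrt{\pi_\gamma},\qquad y_\gamma=(E_\gamma-\langle E_\gamma\rangle)\phi .
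\]
The vectors $y_\gamma$ have norm at most $1$, and two of them are orthogonal if their sets $N(\gamma)$ are separated. They thus split into $C$ orthogonal families. Bessel's inequality and~\eqref{eq:good} give $\sum_\gamma|g_\gamma|^2\le C(1+(q+L)/n)$. By Hoeffding's inequality, $|f_1|\le C(\sqrt{L/n}+\tau)$ with probability $1-2e^{-L}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\log m\le q$, take $L=\lceil\log(4m/\delta)\rceil$ and $n=\lceil C(\sqrt{qL}/\eps+L/\eps^2)\rceil$ in Theorem~\ref{thm:upper}, and apply a union bound. Otherwise, run only Steps 1 and 2, with $L=\lceil\log(1/\delta)\rceil$ and $n=\lceil C(q+L)/\eps^2\rceil$. By Lemma~\ref{lem:first}, with probability $1-\delta$ we have $1-|\braket{\psi'|\psi}|^2\le\sum_jp_j\le\eps^2/4$. Then $\psi'$ predicts every observable to within $\eps$.
\end{proof}

\section{Lower Bound in the Noiseless Case}

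For $b\le q$, $x\in\{\pm1\}^b$ and $0<\theta\le\pi/4$, let $\psi^x=\bigotimes_{j\le b}(\cos\theta\ket0+x_j\sin\theta\ket1)$, with all other qubits in $\ket0$. Let $\ket{e_j}$ be the string whose only $1$ is in position $j$.

\begin{claim}\label{claim:acc}
If $x$ is uniform and $Y$ is the outcome of a measurement on $n$ copies of $\psi^x$, then $I(x;Y)\le4nb\theta^2$.
\end{claim}
\begin{proof}
We have $I(x;Y)=\sum_jI(x_j;Y\mid x_{<j})$. Given $x_{<j}$, the other qubits form an ancilla independent of $x_j$. So $Y$ results from measuring one of two pure states with overlap $\cos^n2\theta$. By Fact~\ref{fact:info}, each term is at most $2-2\cos^n2\theta\le4n\theta^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By taking medians over a constant number of runs, we may assume that $\delta\le10^{-3}$.

\emph{The term $\ell/\eps^2$.} With $b=1$ and $\theta=\eps$, an accurate prediction of the Pauli $X$ observable reveals $x$. Any test for $x$ errs with probability at least $\frac14\cos^{2n}2\eps$. So $n\ge c\log(1/\delta)/\eps^2$.

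If $m\ge2$, take $b=\min\{\lfloor\log_2m\rfloor,q\}$ and $\theta=8\eps/\sqrt b$. Query $b^{-1/2}\sum_jw_j(\kb{e_j}0+\kb0{e_j})$ for every $w\in\{\pm1\}^b$. Its value is $A\langle w,x\rangle/b$, where $A=2\sqrt b\sin\theta\cos^{2b-1}\theta\ge8\eps$. On success, the string $\wh x$ with the largest estimate has $\langle\wh x,x\rangle\ge3b/4$. So $\E\langle\wh x,x\rangle\ge b/2$, and Pinsker's inequality gives
\[
I(x;Y)\ge\sum_jI(x_j;\wh x_j)\ge\frac12\sum_j(\E x_j\wh x_j)^2\ge\frac b8 .
\]
By Claim~\ref{claim:acc}, $n\ge cb/\eps^2$.

\emph{The term $\sqrt{q\ell}/\eps$.} We may assume that $q$ is even. We may also assume that $\ell\le\eps^2q$, since otherwise the first term is larger. In particular, $\ell=\log(m/\delta)$. Take $b=q$ and $\theta=q^{-1/2}$, so that $I(x;Y)\le4n$. For a perfect matching $M$ of $[q]$ and signs $w\in\{\pm1\}^M$, let
\[
O_{M,w}=\sum_{\{i,j\}\in M}w_{ij}\bigl(\kb{e_i}{e_j}+\kb{e_j}{e_i}\bigr).
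\]
This has norm $1$. Its value is $A$ times the average of $w_{ij}x_ix_j$ over $M$, where now $A=q\sin^2\theta\cos^{2q-2}\theta\ge1/4$.

Put $\alpha=32\eps\le1/2$. In a \emph{null} query, $(M,w)$ is uniform. In a \emph{planted} query, $M$ is uniform and the $w_{ij}$ are independent with means $\alpha x_ix_j$. By Hoeffding's inequality, a null query has value at most $A\alpha/4$ and a planted query has value at least $3A\alpha/4$, each except with probability $e^{-16\eps^2q}\le\delta/m$. Note that $A\alpha/4>\eps$.

Let $F_i$ be the event that the $i$th estimate is the only one above $A\alpha/2$. With $m$ independent null queries, $\sum_i\Pr_0[F_i]\le2\delta$. Fix $i$ with $\Pr_0[F_i]\le2e^{-\ell}$. If the $i$th query is planted instead, then $\Pr_1[F_i]\ge0.99$.

Let $k=100(4n+1)$. The variable $\log(2^q\Pr[x\mid Y])$ has mean $I(x;Y)$, and its negative part has mean at most $1$. So it exceeds $k$ with probability at most $0.01$. Let $g(x)=2^q\Pr[x\mid Y]$ when this is at most $e^k$, and $g(x)=0$ otherwise. After this truncation, the planted law of the outcome and the queries has density
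\[
\Lambda=\E_{x\text{ uniform}}\Bigl[g(x)\prod_{\{a,a'\}\in M}(1+\alpha w_{aa'}x_ax_{a'})\Bigr]
\]
with respect to the null law, where $(M,w)$ is the $i$th query. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
0.98^2\le2e^{-\ell}\E_0\Lambda^2 .
\end{equation}
Fix $Y$, and let $W_j=\sum_{|S|=2j}\wh g(S)^2$ be the Fourier weight of $g$ at level $2j$. Averaging over $w$ and then $M$ gives
\[
\E_{M,w}\Lambda^2=\sum_{j=0}^{q/2}\alpha^{2j}\binom{q/2}j\binom q{2j}^{-1}W_j\le\sum_{j=0}^{q/2}\Bigl(\frac{2j\alpha^2}q\Bigr)^jW_j .
\]
Hypercontractivity~\cite{OD} states that $\sum_Su^{|S|}\wh g(S)^2\le\norm g_{1+u}^2$ for $0\le u\le1$. The right side is at most $e^{2ku}$. Taking $u=j/k$ gives $W_j\le(ek/j)^{2j}$ for $1\le j\le k$, and $W_0\le1$. The terms with $j>k$ sum to at most $4^{-k}\norm g_2^2\le1$. Hence $\E_0\Lambda^2\le2\exp(2e^2\alpha^2k^2/q)$. Since $\ell\ge\log1000$, inequality~\eqref{eq:cs} forces $\alpha^2k^2/q\ge c\ell$. That is, $n\ge c\sqrt{q\ell}/\eps$.
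\end{proof}

We close this appendix with the remark on ancillas. It uses a familiar family of states (see e.g.~\cite{CCHL}).

\begin{claim}\label{claim:ancilla}
Suppose a constant-depth circuit on a path of $2q-1$ qubits may discard every second qubit. Then classical shadows of its output require $\Omega(q)$ copies, for $m=1$, $\eps=1/2$ and $\delta=1/3$.
\end{claim}
\begin{proof}
Prepare the discarded qubits in $\ket+$, and let each remaining qubit hold the parity of its neighbors. With one more layer of one-qubit gates, this prepares $(I\pm P)/2^q$ for any $P\in\{X,Y,Z\}^{\otimes q}$. Choose $P$ uniformly and query it. For $T\subseteq[n]$, let $P^T$ apply $P$ to the copies in $T$. If $|T|$ is odd, the operators $P^T$ are, up to signs, distinct Pauli operators on $q$ encoded qubits. So $\E_P\tr(\Omega P^T)^2\le(2/3)^q$ for every state $\Omega$. Only odd $T$ appear in $(I+P)^{\otimes n}-(I-P)^{\otimes n}$. Taking $\Omega$ to be each normalized measurement operator, we see that the laws of $(Y,P)$ under the two signs are within total variation distance $2^n(2/3)^{q/2}$. This must be at least $1/3$.
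\end{proof}

\section{Noisy Case}

We use the notation of Appendix~\ref{sec:product}, with $\psi$ still denoting the state before the noise.

\begin{lemma}\label{lem:cp}
There is a constant $\kappa_2\in(0,1)$ for which the following holds. If the matrices $\xi_\gamma$ in~\eqref{eq:product} are Hermitian and $\norm{\xi_\gamma}_1\le\kappa_2^{|\gamma|}$ for every polymer, then $\cN(V\wh\rho V^\dagger)$ is a density matrix.
\end{lemma}
\begin{proof}
Let $\mathcal B_\gamma(X)=V\cA_\gamma[\xi_\gamma](V^\dagger XV)V^\dagger$. The matrix in question is the image of $\kb\psi\psi$ under $\cN\prod_\gamma(\id+\mathcal B_\gamma)$. This map preserves the trace, so it suffices to show that it is completely positive.

The map $\mathcal B_\gamma$ acts on the connected region $N(N(\gamma))$, which has at most $D^2|\gamma|$ qubits. Expand the product, and group the polymers of each term into clusters linked by overlapping regions. Let $\cE_S$ be the sum of $\prod\mathcal B_\gamma$ over all clusters whose regions have union $S$. The product is then the sum of $\bigotimes_S\cE_S$ over all families of disjoint connected sets $S$. The polymers in a cluster with union $S$ have total size at least $|S|/D^2$. So by Fact~\ref{fact:count}, for small $\kappa_2$,
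\[
\norm{\cE_S}_\diamond\le\kappa_2^{|S|/(2D^2)}\prod_{\gamma\subseteq S}\bigl(1+\kappa_2^{|\gamma|/2}\bigr)\le\mu^{|S|},\qquad\mu=e\kappa_2^{1/(2D^2)} .
\]
Write $\Phi\succeq\Psi$ if $\Phi-\Psi$ is completely positive, and let $\cN_S$ be the noise on $S$. The unnormalized Choi matrix of $\cN_S$ is at least $(\nu/2)^{|S|}I$. That of $\cN_S\cE_S$ is Hermitian, with norm at most $(2\mu)^{|S|}$. Hence
\begin{equation}\label{eq:absorb}
\cN_S\cE_S\succeq-(4\mu/\nu)^{|S|}\cN_S .
\end{equation}

For $\Lambda\subseteq[q]$, let $\Phi_\Lambda$ be $\cN$ composed with the sum over families contained in $\Lambda$. Thus $\Phi_\emptyset=\cN$. We show by induction on $|\Lambda|$ that $\Phi_\Lambda\succeq\frac12\Phi_{\Lambda\setminus j}\succeq0$ for all $j\in\Lambda$. We have
\[
\Phi_\Lambda=\Phi_{\Lambda\setminus j}+\sum_{j\in S\subseteq\Lambda}\Phi_{\Lambda\setminus S}\,\cE_S .
\]
By induction, $\Phi_{\Lambda\setminus S}$ is the tensor product of $\cN_S$ with a completely positive map, and $\Phi_{\Lambda\setminus S}\preceq2^{|S|}\Phi_{\Lambda\setminus j}$. With~\eqref{eq:absorb} and Fact~\ref{fact:count}, this gives
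\[
\Phi_\Lambda\succeq\Bigl(1-\sum_{k\ge1}(8eD\mu/\nu)^k\Bigr)\Phi_{\Lambda\setminus j}.
\]
For small $\kappa_2$ the factor is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}(i)]
If a qubit is measured in the basis of the Pauli matrix $P$ with outcome $\pm1$, record the matrix $\frac12(I\pm\frac3{1-\nu}P)$. The tensor product of the records on a set $S$ has mean $\psi_S$ and trace norm at most $C^{|S|}$. By Hoeffding's inequality applied entrywise, an average over $n'$ copies has trace-norm error at most $C^{|S|}\sqrt{u/n'}$ with probability $1-C^{|S|}e^{-u}$. Records on sets at pairwise distance more than $2t$ are independent, by Fact~\ref{fact:cone}. Put $s=\lceil2D+\sqrt{\log q}\rceil$.

\emph{Recentering.} With $Ce^{4Ds}\log(q/\delta)/\eps^2$ copies, estimate every $\psi_{B_j}$ to trace-norm error $c_1\eps e^{-2Ds}$, where $c_1$ is a small constant. This succeeds with probability $1-\delta/2$. Choose a depth-$t$ circuit $V$ that minimizes the largest distance between the marginals of its output and these estimates. Since $U$ is a candidate, $p_j\le2c_1\eps e^{-2Ds}$ for all $j$. Condition on such a $V$. We have $s\ge2D$ and $qe^{-s^2}\le1$. So for small $c_1$, Claim~\ref{claim:tail} gives
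\[
\norm{w_\gamma}_1\le\kappa_2^{|\gamma|}\ \text{ for all }\gamma,\qquad\sum_{|\gamma|>s}\norm{w_\gamma}_1\le\eps/20 .
\]

\emph{One batch.} Set $\wh w_\gamma=0$ for $|\gamma|>s$. Partition the other polymers into at most $C^s$ classes of pairwise separated polymers, and give each class $n'$ new copies. The marginal $\rho_\gamma$ is the image under a known channel of the marginal of $\psi$ on $\bigcup_{j\in\gamma}B_j$. Apply this channel and then $\cQ_\gamma$ to the averaged records, and call the result $\wh w_\gamma$. Within a class these regions are more than $2t$ apart. So the errors $\xi_\gamma$ with $|\gamma|\le s$ are independent and Hermitian, with mean zero and trace norm at most $C^s$.

Call such a polymer \emph{good} if $\norm{\xi_\gamma}_1\le\kappa_2^{|\gamma|}$. For any constant $C_1$, taking $n'=\lceil C^s\log(q/\eps)\rceil$ makes each polymer good except with probability $\eps/(qC_1^s)$. There are at most $qC^s$ of them. So for large $C_1$, all are good with probability at least $1-\eps/20$, and
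\[
\sum_{|\gamma|\le s}\bigl\|\E[\xi_\gamma\mid\gamma\text{ good}]\bigr\|_1\le\eps/20 .
\]
Conditioned on all being good, the errors remain independent. By~\eqref{eq:product}, the conditional mean of $\wh\rho$ is then within $e^{\eps/10}-1\le\eps/5$ of $\rho$ in trace norm.

Let $\wh\omega=\cN(V\wh\rho V^\dagger)$ if this is a density matrix, and $\wh\omega=I/2^q$ otherwise. By Lemma~\ref{lem:cp}, the first case occurs whenever all polymers are good. Hence $\norm{\E\wh\omega-\omega}_1\le\eps/5+\eps/10<\eps/2$.

\emph{Averaging.} Run $C\log(m/\delta)/\eps^2$ independent batches with the same $V$. Predict $O$ by the average of $\tr(O\wh\omega)\in[-1,1]$. Hoeffding's inequality and a union bound finish the proof. Each batch uses $e^{O(\sqrt{\log q})}\log(1/\eps)$ copies.
\end{proof}

\section{Lower Bound in the Noisy Case}

Let $k\ge2$ and $\eta=e^{-Ak}$, where $A$ is a large constant depending on $\nu$. Put $a=1-\nu/2$ and $b=\nu/2$.

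\begin{definition}
A \emph{block} consists of $k$ consecutive pairs of qubits on a path. A string $\beta\in\{1,2\}^k$ selects one \emph{active} qubit in each pair. For $\alpha\in\{\pm1\}^{k-1}$, the state $\psi^{\alpha,\beta}$ has its inactive qubits in $\ket0$ and its active qubits in
\[
(1+\eta^2)^{-k/2}\sum_{u\in\{0,1\}^k}\eta^{|u|}\prod_{i<k}\alpha_i^{u_iu_{i+1}}\ket u .
\]
Its \emph{parity} is $x=\prod_i\alpha_i$, and $\omega^{\alpha,\beta}$ is its noisy version. Let $F_\beta$ be $\kb{0^k}{1^k}$ on the active qubits and the identity on the others, and let $T_\beta=F_\beta+F_\beta^\dagger$.
\end{definition}

These states have depth four. The first layer prepares the active qubits on the right of odd pairs and the left of even pairs, and applies the phases for odd $i$. The second swaps within every pair. The third applies the phases for even $i$. The fourth moves the active qubits to the positions given by $\beta$.

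\begin{claim}\label{claim:bessel}
Every state $\Omega$ on a block satisfies $\sum_\beta|\tr(\Omega F_\beta)|^2\le\tr(\Omega\Pi)$, where $\Pi=(I-\kb{00}{00})^{\otimes k}$.
\end{claim}
\begin{proof}
We first show by induction on $k$ that $F=\sum_\beta c_\beta F_\beta$ has norm at most $\norm c_2$. Write $F=S_1\otimes A_1+S_2\otimes A_2$, where $S_i=\kb01$ on qubit $i$ of the first pair. The norm of a block matrix is at most the norm of the matrix of its block norms. Here the latter matrix is $\norm{A_1}S_1+\norm{A_2}S_2$, whose norm is $(\norm{A_1}^2+\norm{A_2}^2)^{1/2}$. This proves the bound. Since $F=F\Pi$, for $\norm c_2=1$ we get $|\tr(\Omega F)|^2\le\tr(\Omega F^\dagger F)\le\tr(\Omega\Pi)$. Now maximize over $c$.
\end{proof}

Let $J=(\eta^2(1-\nu)^2/a)^k\le1$. We will see that, if $\beta$ is known, one copy gives signal-to-noise ratio at least $J/2$ for the parity. The next lemma shows that learning $\beta$ after the measurement is exponentially worse.

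\begin{lemma}\label{lem:block}
Let $\alpha,\beta$ be independent and uniform, and let $1\le n\le e^k$. If $Y$ is the outcome of a fixed measurement on $n$ copies of $\omega^{\alpha,\beta}$, then $I(x;Y\mid\beta)\le17n^2(1-\nu/4)^kJ$.
\end{lemma}
\begin{proof}
Let $\omega_0=\mathrm{diag}(a,b)^{\otimes2k}$ be the noisy all-zero state, and put $\Gamma=(\omega_0^{-1/2}\omega^{\alpha,\beta}\omega_0^{-1/2})^{\otimes n}$. Expand $\kb{\psi^{\alpha,\beta}}{\psi^{\alpha,\beta}}^{\otimes n}$ in matrix units. Each is specified by $2n$ strings in $\{0,1\}^k$, which we view as a set $X\subseteq[k]\times[2n]$. Its coefficient is $\pm(1+\eta^2)^{-nk}\eta^{|X|}$.

On one qubit, noise followed by conjugation with $\mathrm{diag}(a,b)^{-1/2}$ sends $\kb00$ to $I$. It multiplies $\kb01$ by $(1-\nu)/\sqrt{ab}$, and it sends every matrix unit to a matrix of norm at most $1/b$. So, apart from the common factor $(1+\eta^2)^{-nk}$, the term $X$ contributes a matrix of norm at most $v^{|X|}$ to $\Gamma$, where $v=\eta/b$. The empty set contributes $I$. For large $A$, the quantity $nkv$ is small, and hence $\Gamma\succeq I/2$.

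A term survives in $\E_\alpha[x\Gamma]$ only if, for each $i<k$, an odd number of the $2n$ strings contain both $i$ and $i+1$. Choose one such string $c_i\in[2n]$ for each $i$. These choices force $k+\#\{i:c_i\ne c_{i+1}\}$ elements into $X$. Summing over the choices and over all supersets gives
\[
\sum_{X\text{ surviving}}v^{|X|}\le2nv^k(1+2nv)^k(1+v)^{2nk}\le2nv^k+16n^2kv^{k+1}.
\]
The $2n$ terms in which one string is $1^k$ and the rest are $0^k$ all survive, with positive sign. They account for $2nv^k$. Therefore
\[
\E_\alpha[x\Gamma]=\frac{\eta^k}{(1+\eta^2)^{nk}}\biggl(\Bigl(\frac{1-\nu}{\sqrt{ab}}\Bigr)^k\sum_{i=1}^nT_\beta^{(i)}+R_\beta\biggr),\qquad\norm{R_\beta}\le\frac{16n^2k\eta}{b^{k+1}},
\]
where $T_\beta^{(i)}$ acts on copy $i$.

Let $\{M_y\}$ be the measurement and let $P_0(y)=\tr(M_y\omega_0^{\otimes n})$. Define the states
\[
\Omega_y=(\omega_0^{\otimes n})^{1/2}M_y(\omega_0^{\otimes n})^{1/2}/P_0(y).
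\]
Given $x=\pm1$ and $\beta$, the outcome $y$ has probability $P_0(y)\tr\bigl(\Omega_y(\E_\alpha\Gamma\pm\E_\alpha[x\Gamma])\bigr)$. Let $\overline\Omega_y$ be the average of the $n$ single-copy marginals of $\Omega_y$. Its mean under $P_0$ is $\omega_0$. By Claim~\ref{claim:bessel},
\[
\E_{y\sim P_0}\E_\beta|\tr(\overline\Omega_yF_\beta)|^2\le2^{-k}(1-a^2)^k=b^k(1-\nu/4)^k .
\]
Fact~\ref{fact:info} and $\Gamma\succeq I/2$ now give
\[
I(x;Y\mid\beta)\le2\E_\beta\E_{y\sim P_0}\tr\bigl(\Omega_y\E_\alpha[x\Gamma]\bigr)^2\le16n^2(1-\nu/4)^kJ+4\eta^{2k}\max_\beta\norm{R_\beta}^2 .
\]
For large $A$, the last term is at most $(1-\nu/4)^kJ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}(ii)]
Take $B=\lceil1000/J\rceil$ blocks with independent uniform parameters $\alpha_j,\beta_j$ and parities $x_j$. They occupy $2kB\le e^{Ck^2}$ qubits, so they fit on the path with $k=\lfloor c\sqrt{\log q}\rfloor$. For $w\in\{\pm1\}^B$, let
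\[
O_{\beta,w}=\operatorname{sign}\Bigl(\sum_jw_jT_{\beta_j}\Bigr),
\]
where $T_{\beta_j}$ acts on block $j$.

On one noisy copy, $x_jT_{\beta_j}$ has mean $2(1+\eta^2)^{-k}\eta^k(1-\nu)^k\ge\eta^k(1-\nu)^k$. Its second moment is the probability that the active qubits read $0^k$ or $1^k$, which is at most $2a^k$. By Chebyshev's inequality, $\sum_jx_jT_{\beta_j}$ is positive except with probability $2/(BJ)\le0.002$. So $O_{\beta,w}$ has value at least $0.99$ if $w=x$, and at most $-0.99$ if $w=-x$.

A successful protocol therefore distinguishes the laws of $(Y,\beta,x)$ and $(Y,\beta,-x)$ with advantage $1/3$. Each of these laws has relative entropy $I(x;Y\mid\beta)$ from the law in which the last entry is independent and uniform. By Pinsker's inequality, $I(x;Y\mid\beta)\ge1/18$.

On the other hand, $I(x;Y\mid\beta)=\sum_jI(x_j;Y\mid\beta,x_{<j})$. Fix $x_{<j}$ and all $\beta_i$ with $i\ne j$. The other blocks then form an ancilla independent of $(\alpha_j,\beta_j)$, so Lemma~\ref{lem:block} applies to each term. Unless $n>e^k$, we obtain
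\[
\tfrac1{18}\le17n^2(1-\nu/4)^kBJ\le Cn^2(1-\nu/4)^k .
\]
In both cases $n\ge e^{\Omega(k)}=e^{\Omega(\sqrt{\log q})}$.
\end{proof}

\end{document}
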